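# Trees That Predict the Largest Error: Sharp Lower Bounds for the Finite-M Bias of Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric Random Forest prediction intervals take their width from an Out-of-Bag estimate of the residual variance, which is inflated when only $M$ trees are grown. The known bound on this bias, of order $\log(n)/M$ for Gaussian errors, allows every tree to return the largest error in the sample. It is shown here that greedy CART trees can do essentially this, at nearly every test point and with no more features than observations. Three consequences are derived. (i) The logarithm is necessary, with exact constant 2 for small subsampling fractions, even if the infinite forest is consistent. (ii) With $M\sim c\log n$ trees, the variance estimator can have a non-degenerate limit law. (iii) Under $t$-distributed errors a consistent forest can need polynomially many trees, and if only a finite error variance is assumed, order $n$ trees are necessary and sufficient to remove the bias.

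## 1. Introduction

A Random Forest [1] averages randomized CART trees [2]. Much of its theory, such as the consistency theorem in [3], concerns the average of infinitely many trees, whereas software averages a finite number $M$. The resulting Monte Carlo error was studied for jackknife variance estimates in [4]. In [5, Theorem 3.3], Scornet showed that under Gaussian errors the risk of the finite forest exceeds that of the infinite forest by at most

$$\frac8M\left(\|m\|_\infty^2+\sigma^2(1+4\log n)\right),\tag{1}$$

where $m$ is the regression function. The bound holds for every feature distribution in every dimension.

The same error enters prediction intervals based on Out-of-Bag residuals [6]. Building on [7], Ramosaj [8] constructs parametric intervals from the Out-of-Bag variance estimator. He proves its consistency when $M\to\infty$ before $n\to\infty$, bounds its *finite-$M$ bias* by an expression of the form (1), and subtracts an estimate of that bound. This raises three questions: whether the logarithm can be removed, whether the bound needs Gaussian errors, and how fast $M$ must grow if the two limits are taken together.

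The logarithm in (1) comes from bounding each tree by the largest response, which looks wasteful. CART does cut off small noisy cells [2, 9], but a new observation rarely falls into a given one. Among the closest negative results, [9] proves slow convergence near the boundary of the support. In [10], the variance of a deep bootstrap forest with one covariate is shown to stay above a positive constant. In [11, 12], greedy splitting is shown to overlook checkerboard and parity signals, an effect that is used below. None of these works gives a finite-$M$ bias that grows with $n$, and I know of no earlier such lower bound for CART forests.

This work constructs designs in which the worst case occurs. The tree first removes every training point from a region carrying almost all of the probability, while discarding almost none of the region. It then assigns to the emptied region the most extreme error among $n^{1-o(1)}$ remaining points. The splitting rule is unchanged, and no favourable tie-breaking is needed. The dimension grows with $n$, and subsamples are drawn without replacement, as in [3].

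Section 2 fixes the model. Section 3 describes the forest and states the results. Section 4 gives the construction, and Section 5 concludes. All proofs are in the Supplement.

## 2. Model Framework and Prediction Intervals

The data are $n$ iid observations from

$$Y_i=m(\boldsymbol X_i)+\epsilon_i,\qquad \boldsymbol X_i\in[0,1]^p,$$

where the errors are independent of the features, with mean $0$ and variance $\sigma^2\in(0,\infty)$. The test point $\boldsymbol X_0$ is an independent copy of $\boldsymbol X_1$. A *design* consists of the law of $\boldsymbol X_1$ and a bounded function $m$. Designs may depend on $n$, while the error law is fixed. The lower bounds use the following condition.

**Condition (S).** $\epsilon_1\stackrel d=\tau G$, where $G$ is standard normal and $\tau>0$ is independent of $G$.

The size of the extreme errors is measured by

$$b_a^2=\mathbb E\max_{i\le a}\epsilon_i^2,\qquad H(x)=\mathbb P[|\epsilon_1|>x],\qquad u(y)=H^{-1}(1/y).$$

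Gaussian, Laplace and $t_\nu$ errors ($\nu>2$) satisfy (S). For fixed $C$, both $b_a^2$ and $u(a/C)^2$ are asymptotic to $2\sigma^2\log a$ in the first case. They are of order $\log^2a$ in the second and $a^{2/\nu}$ in the third. Every law with finite variance has $b_a^2=o(a)$.

The parametric intervals of [8] have the form $\widehat m_n(\boldsymbol X_0)\pm z_{1-\alpha/2}\,\widehat\sigma_n$. Their length, relative to the interval with known variance, is $\widehat\sigma_n/\sigma$.

## 3. Random Forest Regression

Each of the $M$ trees is grown as follows.

- A subsample of $a=a_n<n$ observations is drawn without replacement.
- At each node, $m_{try}=\lceil\rho p\rceil$ coordinates are drawn, where $\rho\in(0,1]$ is fixed.
- Among splits along these coordinates, one with the largest *gain*, that is, decrease in the sum of squares, is used. Thresholds are midpoints, and ties are broken at random.
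- A node is terminal if it has at most $n_{\min}$ points, with $n_{\min}$ fixed, or if the drawn coordinates are constant on it. It predicts its mean response.

The usual values $\rho=1/3$ and $n_{\min}=5$ are included.

### 3.1. The Finite-M Bias

Let $m^{OOB}_{n,M}(\boldsymbol X_i)$ be the average of the trees that omit observation $i$. If there is none, one such tree is grown additionally. Put

$$\widehat\sigma^2_{n,M}=\frac1n\sum_{i=1}^n\left(Y_i-m^{OOB}_{n,M}(\boldsymbol X_i)\right)^2,\qquad \mathrm{Bias}_{n,M}=\mathbb E\left[\widehat\sigma^2_{n,M}-\widehat\sigma^2_{n,\infty}\right].$$

Here $\widehat\sigma^2_{n,\infty}$ is the limit as $M\to\infty$. (In [8], the residuals of the infinite forest are also centred.)

Let $T$ be a tree from a forest trained on $n-1$ observations, and let $\Theta$ denote its randomization. The risk of the infinite forest and the variance between trees are

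$$R_n=\mathbb E\left(\mathbb E_\Theta T(\boldsymbol X_0)-m(\boldsymbol X_0)\right)^2,\qquad V_n=\mathbb E\,\mathrm{Var}_\Theta\,T(\boldsymbol X_0).$$

The following lemma is the argument of [5], adapted to Out-of-Bag averages.

**Lemma 1.** *For every design and every $M\ge1$, one has $\mathbb E\widehat\sigma^2_{n,\infty}=\sigma^2+R_n$ and*

$$\frac{V_n}M\le\mathrm{Bias}_{n,M}\le\frac{n+a}{n-a}\cdot\frac{V_n}M,\qquad V_n\le(\|m\|_\infty+b_a)^2.$$

### 3.2. Lower Bounds

**Theorem 1.** *For every $\eta>0$ there is a constant $C$ with the following property. Assume (S), $a_n\to\infty$, $a_n/n\to\theta\in[0,1)$ and $p_n\ge a_n\log^4a_n$. Then there are designs with $\|m\|_\infty\le C\sigma$ such that, for all large $n$,*

$$V_n\ge\left(\frac{2-2\theta}{2-\theta}-\eta\right)u(a_n/C)^2.$$

*If the errors are Gaussian, then moreover*

$$\left|\frac{V_n}{2\sigma^2\log a_n}-\frac{2-2\theta}{2-\theta}\right|\le\eta,\qquad\left|\frac{R_n}{2\sigma^2\log a_n}-\frac{\theta}{2-\theta}\right|\le\eta.$$

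For $\theta>0$, even the infinite forest can therefore have risk of order $\log n$, although $m$ is uniformly bounded and the errors are Gaussian.

**Corollary 1.** *Let $a_n=\lfloor n/2\rfloor$ and $p_n\ge n\log^4n$, and let $C$ be a sufficiently large constant.*

1. *The supremum of $\mathrm{Bias}_{n,M}$ over designs with $\|m\|_\infty\le C\sigma$ has exact order $\log(n)/M$ for Gaussian errors, $\log^2(n)/M$ for Laplace errors, and $n^{2/\nu}/M$ for $t_\nu$ errors.*
2. *$\mathrm{Bias}_{n,M_n}\to0$ holds for every error law with finite variance and every sequence of designs with uniformly bounded $m$ if and only if $\liminf M_n/n>0$.*

In [8], the infinite forest is also assumed to be $L_2$-consistent. The next theorem shows that this does not remove the obstruction.

**Theorem 2.** *(a) Let the errors be Gaussian, $p_n=n$ and $a_n=\lfloor ne^{-\sqrt{\log n}}\rfloor$. There are designs with $\|m\|_\infty=O((\log\log n)^{15})$ and $R_n\to0$ such that, uniformly in $M\ge1$,*

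$$\mathrm{Bias}_{n,M}=(2+o(1))\,\frac{\sigma^2\log n}M.$$

*For these designs, $\widehat\sigma^2_{n,M_n}\to\sigma^2$ in $L_1$ if and only if $M_n/\log n\to\infty$. If $M_n/\log n\to c\in(0,\infty)$, then*

$$\widehat\sigma^2_{n,M_n}\stackrel d\longrightarrow\sigma^2\left(1+\chi^2_2/c\right).\tag{2}$$

*(b) Let the errors be $t_\nu$ with $\nu>4$, $p_n=\lceil\exp(\log^9n)\rceil$ and $a_n=\lfloor n^{\nu/(\nu+2)}/\log n\rfloor$. There are designs with $\|m\|_\infty=O(\log^{15}n)$ and $R_n\to0$ such that, uniformly in $M\geq1$,*

$$\mathrm{Bias}_{n,M}=n^{2/(\nu+2)+o(1)}/M.$$

In both parts, $\|m\|_\infty^2/M$ is negligible compared with the bias. By Lemma 1, the constant 2 is the largest possible whenever $a_n=o(n)$ and $\|m\|^2_\infty=o(\log n)$.

The corrected estimator proposed in [8] is

$$\widehat\sigma^2_{cor}=\left|\widehat\sigma^2_{n,M}-\frac8M\left(\max_i|m^{OOB}_{n,M}(\boldsymbol X_i)|^2+\widehat\sigma^2_{n,M}(1+4\log n)\right)\right|.$$

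**Corollary 2.** *In Theorem 2(a), let $M_n/\log n\to c\in(0,\infty)$. The relative length of the interval based on $\widehat\sigma_{n,M_n}$ converges in law to $(1+\chi_2^2/c)^{1/2}$. No fixed convex combination of $\widehat\sigma^2_{cor}$ and $\widehat\sigma^2_{n,M_n}$ is consistent.*

**Remark 1.** The designs below have finite support, whereas [8] assumes support $[0,1]^p$. This can be arranged by mixing in the uniform law with weight $e^{-n}$ and setting $m=0$ at the new points. The data and test point then change with probability at most $(n+1)e^{-n}$, on an event independent of the errors. Hence $V_n$ and $R_n$ change by $o(1)$, and all the results persist.

## 4. Design of the Example

From now on, $\sigma=1$ by scaling. The design depends on $a$, an integer $\kappa$ and a number $\omega\in[1,a]$. Set

$$\pi=\kappa^{-4},\qquad\beta=\kappa^{-10},\qquad r=\kappa^7,\qquad J=\lfloor\beta a/r\rfloor,\qquad D=\lceil\omega ra/J\rceil.$$

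Each observation has a fair *sign* $Z\in\{-1,1\}$ and an independent *category* $U$. The categories are of four *types*, and categories of the same type are equally likely.

| Type | Categories | Total probability | $m/\kappa^{15}$ |
|---|---|---|---|
| $A$ | $J$ blocks of $D$ each | $1-\pi-\beta$ | $0$ |
| $B$ | $\lceil a\log a\rceil$ | $\beta$ | $\kappa^7Z/\sqrt a$ |
| $L_1$ | $1$ | $\pi/2$ | $1$ |
| $L_2$ | $1$ | $\pi/2$ | $1+2\kappa Z/\sqrt a$ |

There are two kinds of features, all coded as $0$ or $1$.

1. **Peeling features.** For every non-empty set of at most $r$ categories within one block, there is the indicator that $U$ belongs to it.
2. **Sign features.** These are $Z$, $Z'$, and $F_v$ for every category $v$ of type $B$. The feature $Z'$ equals $-Z$ on $L_1$ and $L_2$, and $Z$ elsewhere. The feature $F_v$ equals $-Z$ on $L_1$ and on all categories of type $B$ other than $v$, and $Z$ elsewhere.

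The features determine $(U,Z)$, so $m$ is a function of them. For large $a$ and $\kappa\le2\log a$, one has $\|m\|_\infty\le2\kappa^{15}$, and the number $Q$ of features satisfies

$$a\le Q\le a(3\omega\kappa^{24})^r+a\log a+3.\tag{3}$$

Each feature is repeated $\lceil\log^2Q\rceil$ times, and constant coordinates fill the remaining dimensions.

The mechanism is as follows. The points of types $L_1$ and $L_2$ pull the node mean away from the points of type $A$, which makes peeling profitable. Meanwhile the factor $Z$ hides the sign features from CART. Once no training point of type $A$ is left, $Z$ and $Z'$ isolate the points of type $B$. The next split cuts off the most extreme of them, and $F_v$ sends test points of type $A$ along with it.

To state this precisely, let $B_z$ be the set of subsample points of type $B$ and sign $z$. For $\boldsymbol x$ with sign $z$, put

$$I=I(z)=\arg\max_{i\in B_z}|\epsilon_i|,\qquad T^*(\boldsymbol x)=\epsilon_{I(z)},$$

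with $T^*=0$ if $B_z$ is empty. Let $\mathcal N(\boldsymbol x)=B_z$ if $\boldsymbol x$ has type $A$. Otherwise let $\mathcal N(\boldsymbol x)$ consist of the subsample points with the type and sign of $\boldsymbol x$. Let $\mathcal E$ be the event that the path of $\boldsymbol X_0$ contains a node whose set of points is $\mathcal N(\boldsymbol X_0)$.

**Proposition 1.** *Assume (S). There are absolute constants $\kappa_0,c_0>0$ such that the following holds for $a\ge a_0(\rho,n_{\min})$ and $\kappa_0\le\kappa\le2\log a$.*

*(i) $\mathbb P[\mathcal E^c]\le\delta:=e^{-c_0\kappa^2}+2/\omega+\mathbb P\left[\sum_{i\le a}\epsilon_i^2>2a\right]$.*

*(ii) As $a\to\infty$, with probability at least $1-\delta-2\kappa^{-4}-o(1)$,*

$$|T(\boldsymbol X_0)-m(\boldsymbol X_0)-T^*(\boldsymbol X_0)|\le\kappa^{22}/\sqrt a.$$

## 5. Conclusions

As a dimension-free statement about CART forests, the bias bound of [8] can be improved in its constants but not in its order. Its Gaussian assumption cannot be dropped, not even in favour of $t$-distributed errors, which appear in the simulations of [8]. A joint limit in place of the sequential one requires $M/\log n\to\infty$ under Gaussian errors, and polynomially many trees under $t$-distributed errors. By (2), no deterministic correction restores consistency when $M\sim c\log n$.

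These are worst-case results with large constants. They make no claim about fixed dimension, independent features or bootstrap resampling. It also remains open whether another subsample size gives a larger exponent in Theorem 2(b).

## Supplement: Proofs

### S.1. Proof of Lemma 1

The number $N$ of trees omitting observation $i$ is binomial with parameters $M$ and $q=1-a/n$. Given $N$ and the data, $m^{OOB}_{n,M}(\boldsymbol X_i)$ averages $\max(N,1)$ iid trees built from the other observations. Therefore

$$\mathbb E\widehat\sigma^2_{n,M}=\sigma^2+R_n+V_n\,\mathbb E[1/\max(N,1)],$$

and the last term is absent for $M=\infty$. Now

$$1\le \frac{M}{\max(N,1)}\le1+2\,\frac{M-N}{N+1},\qquad\mathbb E\,\frac{M-N}{N+1}=\sum_{j<M}\binom M{j+1}q^j(1-q)^{M-j}\le\frac a{n-a}.$$

Finally, $|T|$ is at most $\|m\|_\infty$ plus the largest absolute error in its subsample. ∎

### S.2. Proof of Proposition 1(i)

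Index the subsample by $1,\dots,a$, and write $A,B,L_1,L_2$ also for the sets of its points of each type. Put $L=L_1\cup L_2$ and $P=B\cup L$. Dividing the responses by $\kappa^{15}$ does not affect the splits and gives

$$Y_i=\mathbf 1_L(i)+\gamma_iZ_i+e_i,\qquad e_i=s\epsilon_i,\quad s=\kappa^{-15},$$

with $\gamma_i$ read from the table. Let $\ell=\pi a$ and $h=\sqrt\ell/\kappa=\kappa^{-3}\sqrt a$. In this subsection, $O(\cdot)$ has absolute constants, and $o(\cdot)$ refers to $\kappa\to\infty$, uniformly in $a\ge e^{\kappa/2}$.

Consider a node with $N$ points and mean response $\mu$. Splitting off a set $S$, encoded by $\xi_i=1$ on $S$ and $\xi_i=-1$ elsewhere, has gain

$$\frac N{N-|S|}\cdot\frac{\left(\sum_S(Y_i-\mu)\right)^2}{|S|}=\frac{\left(\sum_i\xi_i(Y_i-\mu)\right)^2}{N(1-\bar\xi^2)}.\tag{4}$$

This is the squared inner product of the response vector with a unit vector.

**Step 1: the peeling sequence and a good event.** Define $A=A_0\supset A_1\supset\dots$ by letting only the peeling features compete. While $A_t\ne\emptyset$, remove from $P\cup A_t$ the non-empty set cut off by the best peeling feature. Since the errors have a density, this set is almost surely unique when $P\neq\emptyset$. The sequence does not depend on the signs of the points in $A$. Write $k=|A_t|$ and $k'=\max(k,\beta a)$.

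Consider the following events.

- **(E1)** $\sum e_i^2\le2s^2a$. This implies $\sum|e_i|\le\sqrt2\,sa$.
- **(E2)** The count of each combination of type and sign is within $a^{2/3}$ of its mean. No category of type $B$ has more than $a^{1/4}$ points. The number $|A|$ exceeds the number of occupied categories of type $A$ by at most $a/10$.
- **(E3)** Let $Z''$ equal $-Z$ on $B\cup L_1$ and $Z$ elsewhere. For $\xi\in\{Z,Z',Z''\}$ and every category $v$ of type $B$,
$$\Big|\sum_P\xi_i\Big|\le\kappa\sqrt\ell,\quad\Big|\sum_B\xi_i\Big|\le\kappa\sqrt{\beta a},\quad\Big|\sum_P\xi_ie_i\Big|\le\kappa s\sqrt a,\quad\Big|\sum_{U_i=v}Z_ie_i\Big|\le\kappa s\sqrt a.$$
- **(E4)** For all $t$, $\;|\sum_{A_t}Z_ie_i|\le\kappa s\sqrt a$ and $|\sum_{A_t}Z_i|\le\kappa\sqrt{k'}$.
- **(E5)** At every node, a copy of every feature is drawn.

The three parts of (E2) fail with probabilities at most $16e^{-2a^{1/3}}$, $\lceil a\log a\rceil/\lceil a^{1/4}\rceil!$ and $e^{-a/200}$. The last bound holds because each point repeats an earlier category of type $A$ with conditional probability at most $a/(JD)\le1/20$.

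For (E3) and (E4), use the maximal form of Hoeffding's inequality [13] for independent fair signs:

$$\mathbb P\Big[\max_j\Big|\sum_{i\le j}Z_ix_i\Big|>y\Big]\le2\exp\Big(-\frac{y^2}{2\sum x_i^2}\Big).$$

Condition on categories and errors satisfying (E1), $|P|\le2\ell$ and $|B|\le2\beta a$. For each $\xi$, each of the first three bounds in (E3) fails with probability at most $2e^{-\kappa^2/4}$. For the fourth, put $x_v=\sum_{U_i=v}e_i^2/(2s^2a)$, so that $\sum x_v\le1$. The total failure probability is at most

$$\sum_v2e^{-\kappa^2/(4x_v)}\le\sum_v2x_ve^{-\kappa^2/4}\le2e^{-\kappa^2/4}.$$

For (E4), condition also on the signs in $P$. The sets $A_t$ are then fixed, and they are initial segments of one ordering of $A$. Apply the maximal inequality once for the first bound. For the second, apply it to the first $2^{j+1}\beta a$ points with $y=\kappa\sqrt{2^j\beta a}$, for $O(\log\kappa)$ values of $j\ge0$. Each application costs at most $2e^{-\kappa^2/4}$.

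A tree has fewer than $2a$ nodes, so (E5) fails with probability at most $2aQ(1-\rho)^{\log^2Q}\le1/a$. Altogether, (E1)–(E5) hold with probability at least $1-\delta+1/\omega$. They are assumed in Steps 2–4.

**Step 2: sign features have small gain.** By (E2), both $\sum_B\gamma_i$ and $\sum_{L_2}\gamma_i$ equal $h+o(h)$. These contributions add for $Z$ and cancel for $Z'$ and $Z''$. The feature $F_v$ differs from $Z''$ only on category $v$. Since $Y_i-1=-\mathbf 1_B(i)+\gamma_iZ_i+e_i$ on $P$, (E2) and (E3) give, for every sign feature $\xi$,

$$\sum_P\xi_i(Y_i-1)=2h\,\mathbf 1\{\xi=Z\}+o(h),\qquad\Big|\sum_P\xi_i\Big|\le2\kappa\sqrt\ell.\tag{5}$$

The node $P\cup A_t$ has size $N\ge\max(\ell,k')$, and its mean satisfies $N\mu=|L|+O(sa)$. Hence

$$\mu=(1+o(1))\,\ell/N\ge\pi/2,\qquad|1-\mu|\le3k'/N.\tag{6}$$

All sign features equal $Z$ on $A$. Thus $\bar\xi=o(1)$ in this node, and

$$\sum_{P\cup A_t}\xi_i(Y_i-\mu)=\sum_P\xi_i(Y_i-1)+(1-\mu)\sum_P\xi_i+\sum_{A_t}Z_ie_i-\mu\sum_{A_t}Z_i.\tag{7}$$

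By (5), (6) and (E4), its absolute value is at most

$$3h+\frac{6\kappa k'\sqrt\ell+2\kappa\ell\sqrt{k'}}N\le3h+8\kappa\sqrt{k'\ell/N}.$$

By (4), every sign feature therefore has gain

$$O\left(\mu\left(\kappa^{-2}+\kappa^2k'/N\right)\right).\tag{8}$$

**Step 3: CART follows the peeling sequence.** First let $k\ge\beta a$. The mean response on $A_t$ is at most $\sqrt2\,sa/k\le\sqrt2\,\kappa^{-5}\le\mu/2$. The set $A_t$ can be partitioned into at most $J+k/r\le2k/r$ sets, each cut off by a peeling feature. By (4) and Cauchy–Schwarz, their gains sum to at least $k\mu^2/4$. One of them thus has gain at least $r\mu^2/8\ge\mu\kappa^3/16$. This exceeds (8), which is $O(\mu\kappa^2)$.

Next, call an occupied category of type $A$ *high* if its mean response exceeds $1/2$. No high category survives to the first time at which $k<a/2$. To see this, suppose one does. At all earlier times $\mu\le3\pi$ by (6), so each earlier step has gain at least $(1/2-3\pi)^2\ge1/5$.

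By (E2), the set removed in such a step has at most $r+a/10\le N/2$ points. Its gain is therefore at most $2\sum_S(Y_i-\mu)^2\le4\sum_S(e_i^2+9\pi^2)$. The removed sets are disjoint, so these gains total at most $40\pi^2a$, and there are at most $200\pi^2a$ steps. By (E2) again, they remove at most

$$200r\pi^2a+a/10=200a/\kappa+a/10<a/4$$

points. Since $|A|\ge0.9a$, this contradicts $k<a/2$.

Now let $1\le k<\beta a$. Then $\mu=1+o(1)$ and $k'/N\le\kappa^{-6}$, so (8) is $o(1)$. No remaining category is high, so cutting off any one of them has gain at least $(\mu-1/2)^2\ge1/5$.

A peeling feature thus wins whenever $k\ge1$. By (E5), CART follows the peeling sequence down to the node $P$.

**Step 4: the next splits.** On $P$, the peeling features are constant. Also $|(1-\mu)\sum_P\xi_i|\le6\kappa^{-5}\sqrt\ell=o(h)$. By (4), (5) and (7), CART splits on $Z$.

Consider the child with sign $z$, and let $K=|B_z|=(1+o(1))\beta a/2$. Replacing the responses by $\mathbf 1_L$ changes the square root of any gain by at most

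$$\|(\gamma_iZ_i+e_i)_i\|_2\le\kappa^7+s\sqrt{2a}=o(\sqrt K).$$

For the responses $\mathbf 1_L$, the gain of $Z'$ is $(1+o(1))K$. Each $F_v$ has $(1+o(1))\ell/4$ points on either side, and its centred sum over one side is at most $K$ in absolute value. Its gain is therefore $O(K^2/\ell)=o(K)$.

So CART splits on $Z'$, and one child is $B_z$. In the other child, every non-constant feature separates $L_1$ from $L_2$.

**Step 5: the test point.** The point $\boldsymbol X_0$ reaches $\mathcal N(\boldsymbol X_0)$ unless its category belongs to one of the peeling features used along the sequence. There are at most $a$ such features, each covering at most $r$ categories. Since $\boldsymbol X_0$ is independent of the tree, this has probability at most $ar/(JD)\le1/\omega$. ∎

### S.3. Proof of Proposition 1(ii)

Return to the original scale, and let $a\to\infty$. The test point has type $A$ with probability at least $1-2\kappa^{-4}$. In the node $B_z$, the function $m$ is constant and only the features $F_v$ vary. The feature $F_v$ cuts off category $v$, together with all test points of type $A$ in the node. By (i) and (E5), it suffices to show that, with probability tending to one, the best $F_v$ cuts off the single point $I(z)$.

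Let $w_v$ be the number of points of $B_z$ in category $v$. Let $K_2$ of the $K$ points of $B_z$ lie in categories with $w_v\ge2$. A given point does so with probability at most $1/\log a$. Hence, with probability tending to one,

$$K\ge a^{0.9},\qquad\max_vw_v\le a^{1/4},\qquad K_2\le K/\sqrt{\log a}.$$

Condition on such categories and signs. For occupied $v$, put $W_v=w_v^{-1/2}|\sum\epsilon_i|$, summing over the points of $B_z$ in $v$. By Chebyshev's inequality, the mean error in $B_z$ is at most $a^{-1/3}$ in absolute value with probability tending to one. By (4), the square root of the gain of $F_v$ is then

$$(1+O(a^{-1/2}))\,W_v+O(a^{-1/5}).\tag{9}$$

Let $\zeta=a^{-1/10}$. Uniformly in $x\ge0$,

$$H((1-\zeta)x)\le(1+o(1))H(x)+a^{-2}.\tag{10}$$

For the standard normal law, this follows by treating $x\le3\sqrt{\log a}$ and $x>3\sqrt{\log a}$ separately. Averaging over $\tau$ extends it to (S).

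For categories with $w_v=1$, the values $H(W_v)$ are iid uniform. Let $W^*$ be the largest of these $W_v$. Then $KH(W^*)$ converges in law to a standard exponential variable, and $W^*\to\infty$ in probability. The ratio of the smallest to the second smallest uniform value is itself uniform. By (10), all other categories with $w_v=1$ therefore have $W_v<(1-\zeta)W^*$, with probability tending to one.

If $w_v\ge2$, then given the scales $\tau_i$, the variable $W_v$ is stochastically dominated by $|G|\max_i\tau_i$. Thus $\mathbb P[W_v>x]\le w_vH(x)$. With $y=(\log a)^{1/4}/K$, the probability that some such category has $H(W_v)\le y$ is at most $K_2y\to0$. The same bound applies to the individual errors in these categories. By (10), $H((1-\zeta)W^*)<y$ with probability tending to one.

Consequently $W^*=|\epsilon_{I(z)}|$ and every other $W_v$ is below $(1-\zeta)W^*$, with probability tending to one. The claim follows from (9). ∎

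### S.4. Proof of Theorem 1

Take $\omega=\kappa$ to be a large constant, and $C=2\kappa^{15}$. By (3), the design needs at most $a\log^4a$ coordinates for large $a$. Moreover,

$$\mathbb P[|T^*(\boldsymbol X_0)|\le u(a/C)]=\left(1-\frac{\beta C}{2a}\right)^a\le e^{-\kappa^5}.$$

So with probability at least $1-4/\kappa$, the conclusion of Proposition 1(ii) holds and $|T^*(\boldsymbol X_0)|>u(a/C)$.

Let $T,T'$ be two independently randomized trees on the same data, with subsamples $S,S'$ and indices $I,I'$. Apart from an event of vanishing probability, $S\cup S'$ contains a point of type $B$ with the sign of $\boldsymbol X_0$. The most extreme such point is uniformly distributed on $S\cup S'$, and $I=I'$ exactly when it lies in $S\cap S'$. Hence

$$\mathbb P[I=I']=\mathbb E\,\frac{|S\cap S'|}{|S\cup S'|}+o(1)\longrightarrow\frac\theta{2-\theta}.$$

The indices depend on the errors only through their absolute values. By symmetry, given $I\ne I'$, the two selected errors have opposite signs with probability $1/2$. Therefore

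$$V_n=\tfrac12\,\mathbb E(T(\boldsymbol X_0)-T'(\boldsymbol X_0))^2\ge\left(\mathbb P[I\ne I']-16/\kappa-o(1)\right)u(a/C)^2.\tag{11}$$

This proves the first claim.

Now let the errors be Gaussian, and put $\Delta=T-m-T^*$, evaluated at $\boldsymbol X_0$. Let $\Lambda=\|m\|_\infty+\max_{i\in S}|\epsilon_i|$. Then $|\Delta|\le2\Lambda$ and $\mathbb E\Lambda^4=O(\log^2a)$. Proposition 1(ii) and Cauchy–Schwarz give, for large $n$ and with an absolute constant,

$$\mathbb E\Delta^2=O(\kappa^{-1/2}\log a).\tag{12}$$

Since $|B_z|=a^{1-o(1)}$ with probability tending to one, $T^{*2}/(2\log a)\to1$ in probability. The fourth moment bound gives convergence in $L_1$ as well. By symmetry of the errors,

$$\mathbb E(\mathbb E_\Theta T^*)^2=\mathbb E\left[\epsilon_I^2\,\mathbf 1\{I=I'\}\right]=\left(\frac\theta{2-\theta}+o(1)\right)2\log a.\tag{13}$$

Finally, $\sqrt{R_n}$ and $\sqrt{V_n}$ are the $L_2$-norms of the two orthogonal projections $\mathbb E_\Theta$ and $\mathrm{id}-\mathbb E_\Theta$ applied to $T-m=T^*+\Delta$. The remaining claims follow from (12) and (13) for large $\kappa$. ∎

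### S.5. Proof of Corollary 1

Theorem 1 with $\theta=1/2$ and $\eta=1/6$ gives $V_n\ge u(a_n/C)^2/2$. Part 1 follows from Lemma 1 and the orders listed in Section 2. Sufficiency in part 2 follows from Lemma 1 and $b_a^2=o(a)$.

For necessity, suppose $\liminf M_n/n=0$. Choose $n_1<n_2<\dots$ with $M_{n_j}\le8^{-j}n_j$, so that $n_j\ge8^j$. Let $\tau^2=2^{-j}n_j$ with probability $j/n_j$ for each $j\ge1$, and $\tau=1$ otherwise. Then $\mathbb E\tau^2<\infty$. For large $j$,

$$H\big(\sqrt{2^{-j}n_j}\big)\ge0.3\,j/n_j>C/a_{n_j}.$$

Thus $u(a_{n_j}/C)^2\ge2^{-j}n_j$, and $\mathrm{Bias}_{n_j,M_{n_j}}\ge4^j/2$. ∎

### S.6. Proof of Theorem 2

In (a), take $\kappa=\lceil\log\log n\rceil$ and $\omega=\log^3n$. In (b), take $\kappa=\lceil\log a\rceil$ and $\omega=a$. By (3), $Q\le a\exp(O((\log\log n)^8))$ and $Q\le\exp(O(\log^8n))$, respectively, so $p_n$ coordinates suffice.

**Consistency of the infinite forest.** With $\Lambda$ as in S.4, part (a) has $\delta=O(\log^{-3}n)$ and $\mathbb E\Lambda^4=O(\log^2n)$. Part (b) has $\delta=O(1/a)$ by Chebyshev's inequality, and $\mathbb E\Lambda^4=O(a^{4/\nu})$. In both cases,

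$$\delta\,\mathbb E\Lambda^4\to0,\qquad\frac an\,\mathbb E\Lambda^2\to0.\tag{14}$$

A U-statistic of order $a$ in $n-1$ iid observations has variance at most $a/(n-1)$ times that of its kernel [14]. For fixed $\boldsymbol x$, $\mathbb E_\Theta T(\boldsymbol x)$ is such a statistic. By (14), its variance tends to zero uniformly in $\boldsymbol x$.

For its bias, let $\widetilde T(\boldsymbol x)$ be the prediction of a tree grown on $\mathcal N(\boldsymbol x)$ alone, with $\widetilde T(\boldsymbol x)=m(\boldsymbol x)$ if that set is empty. Every node uses fresh randomization, so the trees can be coupled to agree at $\boldsymbol X_0$ on $\mathcal E$. Then

$$\mathbb E(T(\boldsymbol X_0)-\widetilde T(\boldsymbol X_0))^2\le4(\delta\,\mathbb E\Lambda^4)^{1/2}\to0.$$

On $\mathcal N(\boldsymbol x)$, the regression function is a constant within $\kappa^{22}/\sqrt a$ of $m(\boldsymbol x)$. Negating all errors leaves every gain unchanged and reflects $\widetilde T(\boldsymbol x)$ about this constant, a symmetry also used in [9, 10]. Hence $|\mathbb E\widetilde T(\boldsymbol x)-m(\boldsymbol x)|\le\kappa^{22}/\sqrt a$. Together these bounds give $R_n\to0$.

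**The finite-M bias.** The derivation of (11) applies to both parameter choices, and that of (12) and (13) applies in (a). Here $\theta=0$ and $\kappa\to\infty$. In (a), this gives $V_n=(2+o(1))\log n$. In (b), it gives

$$(1-o(1))\,u\big(a/(2\kappa^{15})\big)^2\le V_n\le(2\kappa^{15}+b_a)^2,$$

so $V_n=n^{2/(\nu+2)+o(1)}$. Lemma 1 yields both formulas for the bias.

The rest of the proof concerns (a). By S.1,

$$\mathbb E\widehat\sigma^2_{n,M}-1=\mathbb E\,\frac1n\sum_i\left(m^{OOB}_{n,M}(\boldsymbol X_i)-m(\boldsymbol X_i)\right)^2=R_n+\mathrm{Bias}_{n,M}.$$

$L_1$-consistency forces this quantity to vanish. Conversely, if it vanishes, the law of large numbers and Cauchy–Schwarz give $L_1$-consistency. This proves the stated equivalence.

**The limit law.** Let $M/\log n\to c$. By (12), $\mathbb E\Delta^2=o(\log n)$. The event $I=I'$ requires $I\in S'$, so the first equality in (13) gives $\mathbb E(\mathbb E_\Theta T^*)^2\le ab_a^2/(n-1)\to0$. Together with $R_n\to0$, this shows $\mathbb E(\mathbb E_\Theta\Delta)^2\to0$.

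Applied to $\Delta$, the computation in S.1 shows that its Out-of-Bag average has mean square $o(1)+o(\log n)/M=o(1)$. Each tree may therefore be replaced by $m+T^*$, which changes $\widehat\sigma_{n,M}$ by $o_{\mathbb P}(1)$.

Let $I_j(z)$ be the index selected by tree $j$, and put $\bar T(z)=M^{-1}\sum_{j\le M}\epsilon_{I_j(z)}$. All but at most $Ma$ observations are omitted by every tree. For them, the Out-of-Bag average of $T^*$ equals $\bar T(Z_i)$. For the others, the difference is at most $2\max_{i\le n}|\epsilon_i|$. Since $Ma\log(n)/n\to0$,

$$\widehat\sigma_{n,M}=\Big(\frac1n\sum_i(\epsilon_i-\bar T(Z_i))^2\Big)^{1/2}+o_{\mathbb P}(1).\tag{15}$$

With probability at least $1-M^2a/n-o(1)\to1$, the $2M$ indices $I_j(z)$ are distinct. Condition on the features, the subsamples and the absolute errors. Then $\bar T(1)$ and $\bar T(-1)$ are independent weighted sums of fair signs. Their largest weight is $O_{\mathbb P}(\log^{-1/2}n)$. Their variances tend to $2/c$ in probability, because $T^{*2}/(2\log n)\to1$ in $L_1$. By Lindeberg's theorem, they converge jointly to two independent $N(0,2/c)$ variables. Finally, (15) and the law of large numbers give

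$$\widehat\sigma^2_{n,M}=1+\tfrac12\left(\bar T(1)^2+\bar T(-1)^2\right)+o_{\mathbb P}(1),$$

which is (2). ∎

### S.7. Proof of Corollary 2

The first claim follows from (2). Since $\max_i|m^{OOB}_{n,M}(\boldsymbol X_i)|^2\le(2+o_{\mathbb P}(1))\log n$,

$$\widehat\sigma^2_{cor}=\left|(1-32/c+o(1))\,\widehat\sigma^2_{n,M}-\Gamma_n\right|,\qquad0\le\Gamma_n\le16/c+o_{\mathbb P}(1).$$

The limit in (2) has unbounded support. This rules out consistency of every combination with positive weight on $\widehat\sigma^2_{n,M}$, and of $\widehat\sigma^2_{cor}$ itself when $c\ne32$. For $c=32$, one has $\widehat\sigma^2_{cor}\le1/2+o_{\mathbb P}(1)$, whereas $\sigma^2=1$. ∎
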